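# Training Traps for Bifurcated Policies in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bifurcated policy has $K$ continuous components and executes the one with the largest gate. Zou et al. proposed such policies because a constrained control problem may have no feasible continuous policy. We ask whether a feasible bifurcated policy can be trained into a better one without passing through an infeasible policy. For deterministic sampled systems with a finite horizon and a $d$-dimensional initial set, the answer is governed by $q=\lfloor d/(K-1)\rfloor$. From any feasible start, a path of feasible policies reaches every performance level that some reference policy still exceeds when up to $q$ of its actions per episode are replaced by those of the starting policy. The number $q$ cannot be lowered. Two components remove all traps for the expected return, while the feasible set is path-connected in every task exactly when $K\ge d+2$. Under a fixed Lipschitz bound, as imposed by spectral normalization, no number of components removes all traps.

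---

Safe reinforcement learning (RL) seeks policies that maximize reward while respecting state constraints. Zou et al. [1] showed that obstacles can make every continuous policy infeasible or suboptimal. Their algorithm, multimodal policy optimization (MUPO), outputs a Gaussian mixture and executes the mean of its most probable component. It uses two components and limits the Lipschitz constant of the network by spectral normalization.

Their analysis concerns the final policy. Methods such as constrained policy optimization [2] also try to keep the intermediate policies feasible. A learner that moves continuously and stays feasible is confined to one path component of the feasible set. If that component contains no good policy, the learner is trapped, whatever its update rule.

Consider a vehicle that has learned to pass an obstacle on the right, although the left is better. A continuous policy cannot change sides without sweeping its trajectory through the obstacle. A bifurcated policy can move an idle component to the left and then switch the gate. However, a trained policy may have no idle component. Each component may serve its own region, and where all the regions meet, none can be moved freely. Whether such a policy can always be rearranged safely is a topological question.

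The closest earlier work is that of Cao, Kwon and Sadigh [3]. They identify the barrier for continuous policies and cross it by temporarily removing the obstacle penalty. Müller and Montúfar [4] and Zeng, Doan and Romberg [5] prove that superlevel sets of the return are connected for stochastic policies with finitely many states and actions. Such policies can keep every action available at every state, which $K$ continuous components cannot do. He et al. [6] compare the stationary points of Gaussian and mixture policies. Work on patchy and hybrid feedback [7, 8] constructs good switching controllers, but does not connect them to a given controller through safe ones.

To our knowledge, the path components of the set of feasible bifurcated policies have not been studied. We determine how many bad actions per episode a trap can force, for every number of components and every dimension.

### Problem setting

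The system is $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u$ in a compact convex set $\mathcal U\subset\mathbb R^m$. The dynamics $f$ and the reward $r$ are bounded by a constant $B\ge1$ and are $B$-Lipschitz. The discount is $\gamma\in(0,1]$ and the horizon is $T=N\tau$. An action is chosen at each step $t=0,\dots,N-1$ and held for time $\tau$.

The initial set $\mathrm X_{\rm init}$ is compact and carries a Borel probability measure $\nu$. It has *dimension at most $d$*, for an integer $d\ge0$, meaning that its $(d+1)$-dimensional Hausdorff measure vanishes. One can always take $d=n$.

A trajectory is *safe* if it avoids a closed set $\mathrm X_{\rm viol}$ throughout $[0,T]$ and ends in an open set $\mathrm X_{\rm goal}$. Its *return* is the discounted reward integral minus $4BT$ for each step containing a violation. Missing the goal counts as a violation in the last step. Safe trajectories thus have return at least $-BT$, and unsafe ones at most $-3BT$.

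Fix compact cubes $\mathcal X_0\supset\mathrm X_{\rm init},\mathcal X_1,\dots,\mathcal X_N$ such that every action takes $\mathcal X_t$ into $\mathcal X_{t+1}$. Policies observe the augmented state $\tilde x=(x,t)\in\tilde{\mathcal X}=\bigsqcup_{t<N}\mathcal X_t\times\{t\}$.

A *$K$-component policy* $\theta$ consists of continuous gates $g_i:\tilde{\mathcal X}\to\mathbb R$ and continuous means $\mu_i:\tilde{\mathcal X}\to\mathcal U$, for $i\le K$. These policies form a convex set $\Theta_K$, with the uniform topology. A component is *active* where its gate is maximal, and $\Pi_\theta(\tilde x)$ is the set of active means.

A *run* of $\theta$ takes an action in $\Pi_\theta$ at each step, so ties may be broken arbitrarily. Let $V_\theta(x)$ be the least return of a run from $x$, and let $V^*(x)$ be the supremum of the return over all action sequences. Put $J(\theta)=\int V_\theta\,d\nu$ and $J^*=\int V^*d\nu$.

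A *floor* is a continuous function $b\ge-2BT$ on $\mathrm X_{\rm init}$. We study

$$\mathcal F_K(b)=\{\theta\in\Theta_K: V_\theta>b\text{ on }\mathrm X_{\rm init}\}.$$

The floor $b\equiv-2BT$ gives the set $\mathcal F_K$ of all feasible policies. A path in $\mathcal F_K(b)$ is a training process that preserves safety and a prescribed performance at every initial state.

## Results

### Performance reachable by safe training

Let $K\ge2$ and $q=\lfloor d/(K-1)\rfloor$. The following statements hold from every starting policy, and the paths respect any floor that the starting policy exceeds.

**At most $q$ old actions need to remain.** Suppose a reference policy, with any number of components, stays above a performance level even when up to $q$ of its actions per episode are replaced by those of the starting policy. Then safe training reaches that level (Theorem 1). The number $q$ does not depend on the horizon, the obstacles or the reference policy.

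**Two components suffice on average.** Safe training brings the expected return arbitrarily close to $J^*$. It can also come within $O((q+1)\tau/\rho)$, at every initial state, of the best return attainable with safety margin $\rho$ (Theorem 2a, b).

**With $d+2$ components there are no traps.** For $K\ge d+2$, any two policies in $\mathcal F_K(b)$ are joined by a path in $\mathcal F_K(b)$ (Theorem 2c).

### Traps and the effect of spectral normalization

**The count $q$ is exact.** There is a slalom with $q$ obstacles, a convex initial set and a constant optimal policy in which safe training can be trapped. Every policy reachable from a certain feasible start passes all $q$ obstacles on the wrong side in some episode (Theorem 3). Hence the threshold $d+2$ is also exact.

**A Lipschitz bound restores the traps.** Passing safely from a $k_0$-component policy to a $k_1$-component policy, with $k_0,k_1\le d+2$, takes exactly $\min(k_0+k_1,d+2)$ components in the worst case. Under any fixed Lipschitz bound it takes exactly $k_0+k_1$, in every dimension. Even the expected return then has traps for every $K$ (Theorem 4).

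## Discussion

Bifurcation is useful even when the optimal policy is continuous, because it lets training cross obstacles. The results support MUPO's choice of two components when the control period is short or only the expected return matters. They also show a cost of spectral normalization. Our paths reassign components on small cells, which requires steep means. Under a Lipschitz bound, spare components must be reserved instead.

The sets $\mathcal F_K(b)$ are open, so the paths tolerate small uniform errors in the gates and means. We prove that the paths exist, and do not claim that a gradient method finds them. Safety refers to the executed deterministic policy, without exploration noise. Unlike the theory in [1], ours uses sampled control, strict constraints and policies that observe time. Policies without a clock and systems with disturbances are not covered.

## Methods

We first show that any path using only old and new actions can be made safe by traversing it at different speeds in different states. We then build such a path with $K$ components, which completes the exchange outside a thin exceptional set. Finally, we place this set so that no episode visits it more than $q$ times.

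### Certificates for set-valued rules

Let $F(x,u)$ be the next state and $\tilde r_t(x,u)$ the penalized reward of step $t$. The map $F$ is Lipschitz. The function $\tilde r_t$ is bounded and lower semicontinuous (lsc), because the violating pairs $(x,u)$ form a closed set.

**Definition 1 (Rule).** A *rule* $P$ assigns a nonempty set $P(\tilde x)\subset\mathcal U$ to each augmented state and has a closed graph. Its values are $V_{P,N}=0$ and

$$V_{P,t}(x)=\min_{u\in P(x,t)}\big[\tilde r_t(x,u)+V_{P,t+1}(F(x,u))\big].$$

These functions are bounded and lsc, since the graph is compact. We write $V_P=V_{P,0}$.

For a policy $\theta$, define the normalized gates $\hat g_i=g_i-\max_jg_j$ and the rule

$$\Pi^\delta_\theta(\tilde x)=\{\mu_i(\tilde x):\hat g_i(\tilde x)\ge-\delta\}.$$

Thus $\Pi^0_\theta=\Pi_\theta$.

**Lemma 1 (Certificate).** *Let $C\subset\mathrm X_{\rm init}$ be compact, let $b$ be continuous, and suppose $V_P>b$ on $C$. There are $\eta>0$ and Lipschitz functions $W_t$ on $\mathcal X_t$ such that $W_0>b$ on $C$, $W_N=0$, and*

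$$W_t(x)+\eta<\tilde r_t(x,u)+W_{t+1}(F(x,u))\quad\text{for all }u\in P(x,t).\tag{1}$$

*Moreover, $V_{P'}>b$ on $C$ for every rule $P'$ whose graph lies in a sufficiently small neighborhood of the graph of $P$.*

*Proof.* A bounded lsc function is the pointwise limit of an increasing sequence of Lipschitz functions lying strictly below it. By compactness, some term $W_0$ of such a sequence for $V_{P,0}$ exceeds $b$ on $C$.

Suppose $W_t<V_{P,t}$ has been chosen and $t+1<N$. Take such a sequence $w_j\uparrow V_{P,t+1}$. The open sets $\{W_t<\tilde r_t+w_j\circ F\}$ increase and cover the compact graph of $P(\cdot,t)$. One of them contains it, and we take the corresponding $w_j$ as $W_{t+1}$. For $t=N-1$, the same strict inequality holds with $W_N=0$.

A positive lsc function on a compact set has a positive minimum, which gives $\eta$. Finally, the inequality in (1) defines an open set of triples $(x,t,u)$. Summing it along a run proves the last assertion. ∎

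The graph of $\Pi^\delta_\vartheta$ lies in any given neighborhood of the graph of $\Pi_\theta$ once $\delta$ and $\|\vartheta-\theta\|$ are small. Otherwise, a convergent sequence of counterexamples with a fixed component index would have an active component of $\theta$ as its limit. In particular, $\mathcal F_K(b)$ is open.

### Rescheduling an unsafe path

The next lemma compares two certificates, in the spirit of generalized policy improvement [9].

**Lemma 2 (Rescheduling).** *For $l=0,1$, let $P^l$ be a rule with $V_{P^l}>b_l$ on a compact set $C_l\subset\mathrm X_{\rm init}$, where $b_l$ is continuous. Let $\Phi_s$, $s\in[0,1]$, be a path in $\Theta_K$ with*

$$\Pi_{\Phi_0}\subset P^0,\qquad\Pi_{\Phi_s}\subset P^0\cup P^1,\qquad\Pi_{\Phi_1}\subset P^1.$$

*There is a Lipschitz function $\lambda:[0,1]\times\tilde{\mathcal X}\to[0,1]$ such that $\theta_s(\tilde x)=\Phi_{\lambda(s,\tilde x)}(\tilde x)$ is a path from $\Phi_0$ to $\Phi_1$ satisfying*

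$$V_{\theta_s}>b_0\text{ on }C_0\ \ (s\le\tfrac12),\qquad V_{\theta_s}>b_1\text{ on }C_1\ \ (s\ge\tfrac12).$$

*Proof.* Take certificates $W^0,W^1$ with a common $\eta$, and choose $M>\eta+\sup|W^1-W^0|$. Put

$$U^0=W^0-M(2s-1)_+,\qquad U^1=W^1-M(1-2s)_+,\qquad W=\max(U^0,U^1).$$

Let $\lambda$ be $(U^1-U^0)/\eta$ clipped to $[0,1]$. Then $\lambda\equiv0$ at $s=0$ and $\lambda\equiv1$ at $s=1$.

Fix $s$ and an action $u\in\Pi_{\theta_s}(x,t)$. There is an $l$ with $u\in P^l(x,t)$ and $U^l_t(x)\ge W_t(x)-\eta$. Indeed, take $l=\lambda$ if $\lambda\in\{0,1\}$. Otherwise $|U^1-U^0|<\eta$, and any $l$ with $u\in P^l(x,t)$ works. By (1),

$$W_t(x)\le U^l_t(x)+\eta<\tilde r_t(x,u)+W_{t+1}(F(x,u)).$$

Since $W_N=0$, summation gives $V_{\theta_s}>W_0$. Finally, $W_0\ge W^0_0$ for $s\le\frac12$, and $W_0\ge W^1_0$ for $s\ge\frac12$. ∎

Call a policy *$L$-Lipschitz* if each gate and each mean is $L$-Lipschitz in $x$. Part (a) below uses spare components much as spare units are used in mode connectivity [10].

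**Lemma 3 (Merging).**

*(a) If $\theta^l\in\mathcal F_{k_l}(b)$ for $l=0,1$, some path in $\mathcal F_{k_0+k_1}(b)$ has ends with action sets $\Pi_{\theta^0}$ and $\Pi_{\theta^1}$. If both policies are $L$-Lipschitz, with $L>0$, the path can consist of $L$-Lipschitz policies.*

*(b) If $b^*$ is continuous and $b^*<V^*$ on $\mathrm X_{\rm init}$, some policy $\theta^*$ with finitely many components has $V_{\theta^*}>b^*$ on $\mathrm X_{\rm init}$.*

*Proof.* (a) Let $\Phi_s$ have all $k_0+k_1$ means, with gates $\hat g^0_i-s$ and $\hat g^1_j-(1-s)$. Apply Lemma 2 with $P^l=\Pi_{\theta^l}$. The means are unchanged. In the Lipschitz case, the new gates have a common Lipschitz bound. Multiplying all of them by a small positive constant restores the bound $L$ and changes no action.

(b) The return of a fixed action sequence is lsc in the initial state. Hence finitely many compact sets cover $\mathrm X_{\rm init}$, on each of which one action sequence earns more than $b^*$. An action sequence is a one-component policy. Given two policies that exceed $b^*$ on $C_0$ and $C_1$ respectively, the construction in (a) gives a policy $\theta_{1/2}$ that exceeds it on $C_0\cup C_1$. Induction completes the proof. ∎

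### Exchanging components without a spare one

Fix $K\ge2$, $\theta\in\Theta_K$, another policy $\theta^*$ with any number of components, and $\delta>0$. Divide each $\mathcal X_t$ into equal cubes, so small that every normalized gate of either policy varies by at most $\delta/2$ on each. The closed cubes and their faces are the *cells*. The *skeleton* is the union of the cells of dimension at most $K-2$.

The next proof uses joins, as in Schwarz's theory of the genus of a fiber space [11].

**Lemma 4 (Exchange).** *Let $\chi:\tilde{\mathcal X}\to\tilde{\mathcal X}$ be continuous and map each cell into itself. Let $D$ be the preimage of the skeleton under $\chi$. There is a path $\Phi_s$ in $\Theta_K$ with $\Phi_0=\theta$ such that*

$$\Pi_{\Phi_s}\subset\Pi^\delta_\theta\cup\Pi^\delta_{\theta^*}\text{ everywhere},\qquad\Pi_{\Phi_1}\subset\Pi^\delta_{\theta^*}\text{ on }D.$$

*If $\theta^*\in\Theta_K$, it can be continued from $\Phi_1$ to $\theta^*$ through policies whose actions on $D$ lie in $\Pi^\delta_{\theta^*}$.*

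*Proof.* Let $A$ index the components of $\theta$ and $\theta^*$ together. For a cell $\sigma$, let $A_\sigma$ consist of the $a\in A$ with $\hat g_a\ge-\delta/2$ somewhere on $\sigma$. Each gate is normalized within its own policy. Let $A^*_\sigma$ be the part of $A_\sigma$ belonging to $\theta^*$. Both sets are nonempty and grow with $\sigma$. Every $a\in A_\sigma$ has $\hat g_a\ge-\delta$ throughout $\sigma$.

*Step 1: encoding policies.* For nonempty $I\subset A$, let $E(I)$ be the set of nonnegative $K\times|A|$ matrices whose entries sum to one, which vanish outside the columns in $I$, and which have at most one nonzero entry per row. This is the join of $K$ copies of the discrete set $I$. A join of $K$ nonempty finite sets is $(K-2)$-connected [12]. That is, every continuous map into it from the boundary of a ball of dimension at most $K-1$ extends over the ball.

Fix $u_\circ\in\mathcal U$. A continuous map $\phi:\tilde{\mathcal X}\to E(A)$ defines a policy $[\phi]\in\Theta_K$, whose $i$-th gate and mean are

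$$\sum_a\phi_{ia}\qquad\text{and}\qquad u_\circ+\sum_a\min(1,K\phi_{ia})(\mu_a-u_\circ).$$

This policy depends continuously on $\phi$. An active row has sum at least $1/K$, so it plays exactly the mean $\mu_a$ with $\phi_{ia}>0$. Hence, at a point of $\sigma$, the actions of $[\phi]$ lie in $\Pi^\delta_\theta\cup\Pi^\delta_{\theta^*}$ if $\phi\in E(A_\sigma)$ there, and in $\Pi^\delta_{\theta^*}$ if $\phi\in E(A^*_\sigma)$ there.

Define $\phi^\theta$ by placing a weight proportional to $(\hat g_i+\delta/2)_+$ in row $i$ and the column of the $i$-th component of $\theta$. It maps each $\sigma$ into $E(A_\sigma)$. The policies $\theta$ and $[\phi^\theta]$ have the same active indices and the same active means. The action sets are therefore constant along the segment between them. When $\theta^*\in\Theta_K$, define $\phi^{\theta^*}$ in the same way.

*Step 2: a homotopy.* We construct $H:\tilde{\mathcal X}\times[0,1]\to E(A)$ with $H_0=\phi^\theta$ and $H(\sigma\times[0,1])\subset E(A_\sigma)$ for all cells.

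First define $H_1$ on the skeleton so that $H_1(\sigma)\subset E(A^*_\sigma)$ for its cells. Connectivity allows this by induction on dimension. If $\theta^*\in\Theta_K$, take $H_1=\phi^{\theta^*}$ there.

Now fill the prisms $\sigma\times[0,1]$ in order of dimension. If $\dim\sigma\le K-2$, the map is given on the whole boundary of the prism and extends by connectivity. Otherwise it is given only on the bottom and sides. These form a retract of the prism, so it again extends within $E(A_\sigma)$.

*Step 3: the path.* Follow the segment from $\theta$ to $[H_0]$, then the path $[H_s]$, and then

$$\big[H_1\circ((1-s)\,\mathrm{id}+s\chi)\big].$$

Cells are convex, so all these maps send $\sigma$ into $E(A_\sigma)$. If $\tilde x\in\sigma\cap D$, then $\chi(\tilde x)$ lies in a face of $\sigma$ contained in the skeleton. Thus $H_1(\chi(\tilde x))\in E(A^*_\sigma)$, which proves the first assertion.

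If $\theta^*\in\Theta_K$, then $\Phi_1=[H_1\circ\chi]$ equals $[\phi^{\theta^*}\circ\chi]$ on $D$. Follow the segment between them, deform $\chi$ linearly back to the identity, and follow the segment from $[\phi^{\theta^*}]$ to $\theta^*$. ∎

### Placing the exceptional set

Call a trajectory from $\mathrm X_{\rm init}$ *mixed* if each of its actions is one of the means $\mu_a$, $a\in A$, evaluated at the current augmented state. The following general position argument resembles the construction of small boundaries in topological dynamics [13].

**Lemma 5 (Few exceptional steps).** *Suppose all the means are Lipschitz, and let $\varepsilon>0$. There are a map $\chi$ as in Lemma 4 and a closed set $Z\supset\tilde{\mathcal X}\setminus D$ such that:*

1. *every mixed trajectory visits $Z$ at no more than $q=\lfloor d/(K-1)\rfloor$ steps;*
2. *from a compact set of initial states of measure greater than $1-\varepsilon$, no mixed trajectory visits $Z$.*

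*Proof.* Rescale and translate each $\mathcal X_t$ so that its cells belong to the unit integer grid. For a word $w\in A^N$, let $\xi^w_{t,i}(x)$ be the $i$-th rescaled coordinate at step $t$ of the trajectory from $x$ that uses the components listed in $w$. These are finitely many Lipschitz functions.

Choose independent uniform numbers $v_{t,i}\in(0,1)$. Call $(t,i)$ a *hit* for $(w,x)$ if $\xi^w_{t,i}(x)\in v_{t,i}+\mathbb Z$.

Fix a word and $d+1$ distinct pairs $(t,i)$. The corresponding functions map $\mathrm X_{\rm init}$ onto a Lebesgue-null subset of $\mathbb R^{d+1}$. The union of its integer translates is also null. Hence, almost surely, no $(w,x)$ has more than $d$ hits. By Fubini's theorem, almost surely $\nu$-almost every $x$ has no hit for any word. Fix $v$ with both properties.

Choose $\beta>0$ with $\beta<v_{t,i}<1-\beta$ for all pairs. By compactness, if $\beta$ is small, every $(w,x)$ has at most $d$ pairs with

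$$\operatorname{dist}\big(\xi^w_{t,i}(x),\,v_{t,i}+\mathbb Z\big)\le\beta.$$

For small $\beta$, the compact set of $x$ for which all these distances, over all words, are at least $2\beta$ has measure greater than $1-\varepsilon$.

Let $Z$ consist of the states $(x,t)$ for which at least $K-1$ coordinates $x_i$ lie within $\beta$ of $v_{t,i}+\mathbb Z$. This set is closed. Each visit to $Z$ uses at least $K-1$ of the at most $d$ pairs, which proves 1. Statement 2 follows from the choice of $\beta$.

Define $\chi$ coordinatewise. On $[j,j+1]$ it equals $j$ up to $j+v_{t,i}-\beta$, equals $j+1$ from $j+v_{t,i}+\beta$ onward, and is affine between. It maps each cell into itself. Outside $Z$, at most $K-2$ coordinates of its value are not integers, so that value lies in the skeleton. ∎

### Performance reachable by safe training

Throughout this subsection, $K\ge2$, $q=\lfloor d/(K-1)\rfloor$ and $\theta\in\mathcal F_K(b)$. A policy is *reachable* if a path in $\mathcal F_K(b)$ joins it to $\theta$.

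**Theorem 1 (At most $q$ old actions).** *Let $\theta^*$ have any number of components, let $C\subset\mathrm X_{\rm init}$ be compact, and let $b^*$ be continuous on $C$. Suppose that every trajectory from $x\in C$ which follows $\theta$ on at most $q$ steps, and $\theta^*$ on all others, has return greater than $b^*(x)$. Then some reachable policy $\theta'$ has $V_{\theta'}>b^*$ on $C$.*

*Proof.* There are finitely many choices of at most $q$ steps, and each defines a rule. By Lemma 1, for small $\delta$ the hypothesis and the inequality $V_\theta>b$ both survive when the two policies are slightly perturbed and their action sets are enlarged to $\Pi^\delta$. Lipschitz policies are dense, since one can approximate the outputs and project the means onto $\mathcal U$. As $\mathcal F_K(b)$ is open, we may assume, after following a short segment from $\theta$, that both policies are Lipschitz.

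Take $\chi$ and $Z$ from Lemma 5, and $\Phi_s$ from Lemma 4. Define

$$P^0=\Pi^\delta_\theta,\qquad P^1=\begin{cases}\Pi^\delta_{\theta^*}\cup\Pi^\delta_\theta&\text{on }Z,\\ \Pi^\delta_{\theta^*}&\text{elsewhere.}\end{cases}\tag{2}$$

The graph of $P^1$ is closed because $Z$ is closed. Its runs are mixed, so they visit $Z$ at most $q$ times. Hence $V_{P^1}>b^*$ on $C$, while $V_{P^0}>b$ on $\mathrm X_{\rm init}$.

The path $\Phi_s$ satisfies the inclusions of Lemma 2. The first half of the rescheduled path lies in $\mathcal F_K(b)$, and $\theta'=\theta_{1/2}$ is the required policy. ∎

A trajectory has *margin $\rho$* if it stays at distance greater than $\rho$ from $\mathrm X_{\rm viol}$ and ends at distance greater than $\rho$ from the complement of $\mathrm X_{\rm goal}$. Let $V^\rho(x)$ be the supremum of the returns of such trajectories from $x$, or $-\infty$ if there are none.

**Theorem 2 (Absence of traps).**

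*(a) The supremum of $J$ over reachable policies is $J^*$.*

*(b) Let $c=8B(2BT+1)e^{BT}$, and suppose $c(q+1)\tau\le\rho\le1$. Some reachable policy $\theta'$ satisfies*

$$V_{\theta'}\ge V^\rho-c(q+1)\tau/\rho\quad\text{on }\mathrm X_{\rm init}.$$

*(c) If $K\ge d+2$, every policy in $\mathcal F_K(b)$ is reachable, and every continuous $b^*<V^*$ is exceeded by the value of a reachable policy.*

*Proof.* (a) Fix $\varepsilon>0$. Since $V^*$ is bounded and lsc, there is a continuous $b^*<V^*$ with $\int b^*d\nu>J^*-\varepsilon$. Take $\theta^*$ from Lemma 3(b) and repeat the construction of Theorem 1, arranging that $\Pi^\delta_{\theta^*}$ has value above $b^*$ on $\mathrm X_{\rm init}$.

Let $C$ be the compact set in statement 2 of Lemma 5. Runs of $P^1$ from $C$ avoid $Z$, so $V_{P^1}>b^*$ on $C$. Lemma 2 gives a reachable $\theta'$ with $V_{\theta'}>b^*$ on $C$. Returns are uniformly bounded, so $J(\theta')>J^*-\varepsilon$ when $\nu(C)$ is close enough to one.

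(b) We build a reference policy that tolerates $q$ arbitrary actions by following nearby nominal trajectories. This is a variant of control with a guide [14]. We may assume that some trajectory from $\mathrm X_{\rm init}$ has margin $\rho$. Put

$$\Lambda=\frac{2(2BT+1)}\rho,\qquad\Lambda_t=(\Lambda+1)e^{B(T-t\tau)}-1,\qquad\ell=\frac{c\tau}\rho=4B\tau\Lambda e^{BT}.$$

Then $\Lambda_t\ge\Lambda\ge1$ and $(q+1)\ell\le1$.

A trajectory $a$ with margin $\rho$ has states $y^a_t$, actions $u^a_t$ and remaining discounted rewards $R^a_t$, with $R^a_N=0$. Associate with it the component

$$\mu_a(x,t)=u^a_t,\qquad g_a(x,t)=R^a_t-\Lambda_t|x-y^a_t|.$$

The pairs $(y^a_0,R^a_0)$ form a bounded set. We can therefore select finitely many trajectories so that the functions $W_t=\max_ag_a(\cdot,t)$, $t\le N$, satisfy $W_0\ge V^\rho-\ell/2$ on $\mathrm X_{\rm init}$. Their components form $\theta^*$. The compact set $C=\{x\in\mathrm X_{\rm init}:W_0(x)\ge-BT-1\}$ contains every initial state where $V^\rho$ is finite.

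Consider a trajectory from $C$ that follows $\theta^*$ on all but at most $q$ steps. Let $S_t$ be its unpenalized reward before step $t$. By Grönwall's inequality, one step with a common action multiplies the distance between two states by at most $e^{B\tau}$. The two rewards differ by at most $e^{B\tau}-1$ times the original distance. Since

$$\Lambda_t=\Lambda_{t+1}e^{B\tau}+e^{B\tau}-1,$$

the quantity $S_t+W_t(x_t)$ does not decrease on a step that follows $\theta^*$.

Substituting any other action changes the reward and the next state by at most $2B\tau$ each. The resulting decrease is at most $2B\tau(1+\Lambda_{t+1})\le\ell$. Thus

$$S_t+W_t(x_t)\ge W_0(x_0)-q\ell\qquad(0\le t\le N).\tag{3}$$

Because $S_t+R^a_t\le BT$, a maximizing $a$ satisfies $\Lambda|x_t-y^a_t|\le2BT+1+q\ell$. Within a step the state moves by at most $B\tau\le\ell/\Lambda$. Every point of the trajectory is therefore within $(2BT+2)/\Lambda\le\rho$ of a nominal state, and its endpoint is within $\rho$ of a nominal endpoint.

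The trajectory is thus safe. By (3) and $W_N\le0$, its return is at least $W_0(x_0)-q\ell$. Apply Theorem 1 with $b^*=W_0-(q+\frac12)\ell$.

(c) Here $q=0$, so the second assertion follows from Theorem 1 and Lemma 3(b). For the first, let $\theta^*\in\mathcal F_K(b)$. As before, we may assume that both policies are Lipschitz and that both rules $\Pi^\delta$ have value above $b$.

No mixed trajectory visits $Z$, so both rules in (2) have value above $b$. The whole path of Lemma 2, from $\theta$ to $\Phi_1$, therefore lies in $\mathcal F_K(b)$. Continue it to $\theta^*$ by Lemma 4. By induction on the step, every run of a policy on this continuation stays outside $Z$ and follows $\Pi^\delta_{\theta^*}$. The continuation thus also lies in $\mathcal F_K(b)$. ∎

### Traps in a slalom task

The lower bounds use the state $(p,y,z)$ and the dynamics

$$\dot p=1,\qquad\dot y=\pi u\sin(2\pi p),\qquad\dot z=0,\tag{4}$$

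with $\tau=\gamma=1$, initial values $p=y=0$, and the whole space as the goal set. During each step, $y=u\sin^2(\pi p)$. The vehicle swerves to $y=u$ at mid-step and then returns to the center line. The vector $z$ describes the road.

**Theorem 3 (Exactly $q$ old actions).** *For every $K\ge2$ and $q\ge1$, there is a task with $N=q$ and a convex initial set of dimension $q(K-1)$ with the following properties. Each safe step earns $0$ or $-1$, and the constant policy $u=1$ is feasible with return $0$. Yet on some path component of $\mathcal F_K$, every policy has value $-q$ at some initial state.*

*Consequently, a positive $q$ in Theorem 1 cannot be replaced by $q-1$. Moreover, any two policies in $\mathcal F_K$ can be joined in every task of dimension at most $d$ if and only if $K\ge d+2$.*

*Proof.* Let $z=(z_0,\dots,z_{q-1})$ range initially over the product $Q$ of $q$ closed unit balls in $\mathbb R^{K-1}$. Take $\mathcal U=[-\sqrt K,\sqrt K]$. At $p=t+\frac12$, forbid $|y|\le\frac12$, and also forbid $y\le0$ when $|z_t|\ge1$.

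Step $t$ is then safe exactly when $u>\frac12$, or when $u<-\frac12$ and $|z_t|<1$. Let $r$ be $2u$ clipped to $[-1,0]$. A safe step earns $0$ if $u>0$ and $-1$ if $u<0$.

Put $e=(1,\dots,1)/\sqrt K$. Choose a continuous map $\psi:\mathbb R^{K-1}\to\mathbb S^{K-1}$ that sends the open unit ball homeomorphically onto $\mathbb S^{K-1}\setminus\{e\}$ and everything else to $e$. The starting policy $\theta$ has, at step $t$,

$$g_i=|\psi_i(z_t)|,\qquad\mu_i=\sqrt K\,\psi_i(z_t).$$

Its active means have absolute value at least $1$, and they equal $1$ when $|z_t|=1$. Hence it is feasible.

Every trajectory with road $z$ is at $(t,0,z)$ at step $t$. For any feasible policy, let $m_t(z)\in\mathbb R^K$ list all its means there. Some mean is safe, so $m_t(z)\ne0$, and $m_t(z)$ has a positive entry when $|z_t|=1$. The continuous map

$$\Psi:Q\to(\mathbb S^{K-1})^q,\qquad\Psi(z)=\big(m_t(z)/|m_t(z)|\big)_{t<q},$$

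therefore omits the point $(-e,\dots,-e)$ on $\partial Q$.

Its Brouwer degree at that point is constant along paths in $\mathcal F_K$. For $\theta$ we have $\Psi=\psi\times\dots\times\psi$, so the degree is $\pm1$. Every policy in the path component of $\theta$ thus has a road $z$ on which all means are negative at all steps. Its value there is $-q$.

Given $d\ge K-1$, take $q=\lfloor d/(K-1)\rfloor$, so the task has dimension at most $d$. A trajectory that follows $\theta$ on at most $q-1$ steps and otherwise uses $u=1$ is safe and earns at least $1-q$. However, no reachable policy exceeds $b^*=\frac12-q$ everywhere. This proves the sharpness of Theorem 1 and shows that $\mathcal F_K$ can be disconnected for $2\le K\le d+1$.

For $K=1$, omit $z$ and keep only the obstacles $|y|\le\frac12$. No action can change sign along a feasible path, so the policies $u=-1$ and $u=1$ cannot be joined. Theorem 2(c) covers $K\ge d+2$. ∎

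The degree depends only on the means, so no choice of gates avoids this trap. The trap also confines any sequence of feasible policies whose successive means differ uniformly by at most $\frac12$. Linear interpolation between such policies preserves the two properties of $m_t$ used above.

### Spare components and Lipschitz bounds

Say that $K$ components *link* two policies $\theta^0,\theta^1$ if some path in $\mathcal F_K$ has ends with action sets $\Pi_{\theta^0}$ and $\Pi_{\theta^1}$. Let $\kappa$ be the least $K$ that links every $\theta^0\in\mathcal F_{k_0}$ to every $\theta^1\in\mathcal F_{k_1}$, in every task of dimension at most $d$. Define $\kappa_L$ in the same way, with all policies required to be $L$-Lipschitz.

**Theorem 4 (Components needed for a transition).**

*(a) If $k_0,k_1\le d+2$, then $\kappa=\min(k_0+k_1,d+2)$.*

*(b) For all $L>0$ and $d\ge0$, $\kappa_L=k_0+k_1$. Moreover, for every $K$ there is a task in which a constant policy earns $1$, but on some path component of the $L$-Lipschitz policies in $\mathcal F_K$, every run earns $0$.*

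*Proof.* The upper bounds follow from Lemma 3(a) and, after duplicating components, from Theorem 2(c).

For the lower bounds, put $k=k_0+k_1$ and use one step of (4), with $z\in\mathbb R^k$ and $\mathcal U=[0,k+1]$. Forbid the wall $p=\frac12$, except for the gaps

$$|y-j|<\tfrac14,\quad z_j>0\qquad(j=1,\dots,k).$$

Let $\theta^0$ have means $j$ and gates $Lz_j$ for $j\le k_0$, and define $\theta^1$ likewise for $j>k_0$. In part (a), take $L=1$. Write $z=(z',z'')$ for the two groups of coordinates, and let $Q=\Delta^{k_0-1}\times\Delta^{k_1-1}$ be the product of their probability simplices. Both policies are feasible on $Q$ and on its positive multiples.

(a) We may assume $k\le d+2$. Otherwise, lower $k_0$ and $k_1$ to positive integers with sum $d+2$, and duplicate components. Let $z$ range over $Q$, which has dimension $k-2\le d$.

Given a linking path $\theta_s$, let $Y_j$ be the set of $(z,s)$ at which some active mean lies in $[j-\frac14,j+\frac14]$. These closed sets cover $Q\times[0,1]$. Feasibility forces $z_j>0$ on $Y_j$. The end conditions force $s<1$ on $Y_j$ for $j\le k_0$, and $s>0$ on $Y_j$ for $j>k_0$.

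The map $(z,s)\mapsto((1-s)z',sz'')$ thus takes the sets $Y_j$ to a closed cover of $\Delta^{k-1}$ whose $j$-th member misses the facet where the $j$-th coordinate vanishes. By the Knaster–Kuratowski–Mazurkiewicz lemma [15], the members of such a cover have a common point. This point is interior, so it has a single preimage $(z,s)$. There the policy has $k$ distinct active means, and $K\ge k$.

(b) The argument is a continuous form of vertex cover reconfiguration [16] on a complete bipartite graph. Let $z$ range over the vertices of $Q$, multiplied by $1/(4L)$. This finite set has diameter at most $1/(2L)$. An $L$-Lipschitz mean therefore meets at most one of the intervals $(j-\frac14,j+\frac14)$ on it.

Along a feasible path, let $\Gamma(s)$ be the set of $j$ whose interval is met by some mean at some initial state. Then $|\Gamma(s)|\le K$. For each $i\le k_0<j$, some initial state has only gaps $i$ and $j$ open, so $\Gamma(s)$ contains $i$ or $j$. Consequently, $\Gamma(s)$ contains all of $\{1,\dots,k_0\}$ or all of $\{k_0+1,\dots,k\}$.

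Both conditions are open in $s$. On a linking path, the first holds at $s=0$ and the second at $s=1$. Since $[0,1]$ is connected, both hold at some $s$, and $K\ge k$.

Finally, take $k_0=K$ and $k_1=1$. Choose a Lipschitz reward $r(u)$ equal to $1$ on the last interval and $0$ on the others. The constant policy $\theta^1$ earns $1$. Along a feasible path of $L$-Lipschitz $K$-component policies starting at $\theta^0$, the two conditions cannot hold together, so the second never holds. Every run of every policy on such a path earns $0$. ∎
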